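# Minimax Rank Testing for High-Dimensional Matrix-Valued Data under Arbitrary Kronecker Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the mean of matrix-valued data must lie from the matrices of rank at most $K$ before a test can detect the departure. We observe $n\ge2$ matrices of size $q\times p$, $q\ge p$, with covariance $\Sigma_1\otimes\Sigma_2$. For Gaussian noise, every known pair $\Sigma_1,\Sigma_2$ and every $K\le p/2$, the minimax separation in squared Frobenius distance is
$$\frac1n\max_{1\le j\le K+1}\frac{j\,s_j(\Sigma_1)\,s_j(\Sigma_2)}{\log^2(2j)},$$
up to constants depending only on the error level. Here $s_j$ is the Frobenius norm left after the $j-1$ largest eigenvalues are removed. We construct a test attaining this rate from determinants of two independent sample means. Its guarantee needs no sparsity, eigengap or bound on the signal, and it extends to noise generated by independent variables with only two moments. The rate is also attained with unknown covariance factors if they are well conditioned, fourth moments are bounded and $n$ exceeds a constant, or if the noise is nonsingular Gaussian and $n\gtrsim(q/p)\log^2q$. In white Gaussian noise with $K\to\infty$ and $K\le p/8$, the minimum discrepancy test loses a factor of order at least $\log^2K$ under any deterministic critical value.

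## 1 Introduction

When each observation is a matrix, such as a video frame, the rank of the mean measures the complexity of the signal. A common way to estimate it is to test "rank at most $K$" for $K=0,1,2,\dots$ and stop at the first acceptance. The later hypotheses in this sequence have many nuisance parameters. It is therefore important to know how much sensitivity is lost as $K$ grows, and how the loss depends on the correlation of the noise.

The first hypothesis, $K=0$, is a high-dimensional mean test. The statistics of Bai and Saranadasa (1996) and Chen and Qin (2010) detect a squared signal norm of order $\sqrt{\operatorname{tr}(\Sigma^2)}/n$, where $\Sigma$ is the noise covariance. Lower bounds for heterogeneous variances are given by Laurent et al. (2012). For $K\ge1$ and fixed dimensions, Cragg and Donald (1997) studied the minimum discrepancy test, and Chen and Fang (2019) treated the difficulty that the true rank may be below $K$.

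Cui et al. (2024) studied the rank problem for high-dimensional matrices with Kronecker covariance. Their oracle statistic, which is given the leading singular vectors, has local power at the same scale $\sqrt{\operatorname{tr}(\Sigma^2)}/n$. Their feasible version retains this power under conditions that include sparse singular vectors. This scale does not involve $K$, which raises the question studied here. *For which row and column covariances can the oracle scale be reached with no information about the singular vectors, and what replaces it otherwise?*

The closest minimax results concern white noise. Carpentier and Nickl (2015) found the detection boundary for $K=0$ in trace regression, and described the composite rank problem, in nuclear norm, as apparently hard. Carpentier and Verzelen (2019) solved the vector analogue, in which one tests the number of nonzero coordinates. Thépaut and Verzelen (2021) studied the estimation of Schatten norms and of the singular value sequence. For white Gaussian noise and signals of operator norm $O((pq)^{1/4})$, they reach an average accuracy $(pq)^{1/4}/\log p$ per singular value, with a matching lower bound. A squared logarithm also appears in the lower bound of Wang (2026) for testing the rank of a quantum state. To our knowledge, the separation rate for a growing $K$ has not been published even for white noise.

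We determine this rate for every known Kronecker covariance, for Gaussian noise and $K\le p/2$. It is governed by the tails of the two covariance spectra, and $\operatorname{tr}(\Sigma^2)$ alone does not determine it. In white noise it exceeds the oracle scale by a factor of order $K/\log^2K$. If the two spectra decay like $i^{-a}$ and $i^{-b}$ with $a,b>1/2$, the oracle scale is attainable for diverging $K$ exactly when $a+b\ge2$.

The test combines two ingredients. First, the cross product of two independent sample means estimates the characteristic polynomial of the signal's Gram matrix with a dimension-free relative error. Second, we split a smoothed rank into frequency bands and estimate each band after discarding a different number of the noisiest rows and columns. High frequencies amplify the noise strongly but carry little weight, so they can tolerate the loss of many rows and columns.

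The paper is organized as follows. Section 2 gives the model and notation. Section 3 shows the limitation of the minimum discrepancy test and then presents the lower bound, the new test and its plug-in versions. Section 4 evaluates the rate in three covariance models, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Background

We use the model of Cui et al. (2024). The observations are the $q\times p$ matrices
$$\mathcal X_i=\Pi^0+A\mathcal Z_iB,\qquad i=1,\dots,n,\tag{2.1}$$
where $q\ge p$, $n\ge2$, and $A,B$ are nonzero square matrices. Put $\Sigma_1=B^\top B$, $\Sigma_2=AA^\top$ and $\Sigma=\Sigma_1\otimes\Sigma_2$. Each result uses one of two noise assumptions.

**A1.** The entries of $\mathcal Z_1,\dots,\mathcal Z_n$ are independent, with mean 0 and variance 1.

**A2.** These entries are independent standard normal variables.

For $0\le K<p$, let $\Theta_K$ be the set of $q\times p$ matrices of rank at most $K$. The squared Frobenius distance from $\Pi$ to $\Theta_K$ is $\Delta_K(\Pi)=\sum_{i>K}\sigma_i^2(\Pi)$, where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We test
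$$H_0:\Pi^0\in\Theta_K\qquad\text{versus}\qquad H_1:\Delta_K(\Pi^0)\ge\Delta.\tag{2.2}$$
Fix $\alpha\in(0,1/2)$. A test *separates at* $\Delta$ if both of its error probabilities are at most $\alpha$, uniformly over the two hypotheses. The minimax separation $\Delta_K^*$ is the infimum of the $\Delta$ at which some test separates, under A2 with $\Sigma_1,\Sigma_2$ known.

### 2.2 Notations

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the operator or Euclidean norm, $\preceq$ for the positive semidefinite order, and $\mathrm i=\sqrt{-1}$. The letter $C$ denotes absolute constants, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$. Define
$$s_j(S)=\Big(\sum_{i\ge j}\sigma_i^2(S)\Big)^{1/2},\qquad
\mathcal R_K=\frac1n\max_{1\le j\le K+1}\frac{j\,s_j(\Sigma_1)\,s_j(\Sigma_2)}{\log^2(2j)}.\tag{2.3}$$
Since $s_1(\Sigma_1)s_1(\Sigma_2)=\sqrt{\operatorname{tr}(\Sigma^2)}$, the term $j=1$ is a constant multiple of the oracle scale. The sample mean is $\bar{\mathcal X}$. The mean of the first $\lfloor n/2\rfloor$ observations is $Y_1$, and the mean of the others is $Y_2$.

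## 3 Methodology

Section 3.1 examines the minimum discrepancy test, and Section 3.2 gives a lower bound for all tests. Section 3.3 constructs an estimator of a smoothed rank, which Section 3.4 turns into a test. Section 3.5 treats unknown covariance.

### 3.1 Minimum Discrepancy Test with Diverging $K$

In white Gaussian noise the minimum discrepancy statistic is $T_K=n\Delta_K(\bar{\mathcal X})$, which is also the likelihood ratio statistic.

**Theorem 1.** *Suppose A2 holds with $A=I_q$ and $B=I_p$, and let $K\to\infty$ with $K\le p/8$. Consider a test that rejects when $T_K$ exceeds a deterministic critical value and has level $\alpha$ on $\Theta_K$. There are matrices $\Pi^0$ with $\Delta_K(\Pi^0)\ge K\sqrt{pq}/(32n)$ against which its power tends to zero.*

Cui et al. (2024) point out that this test is poorly calibrated in high dimensions. Theorem 1 identifies a loss that remains after any valid recalibration of this kind. The critical value must accommodate $K$ strong singular values. When the singular values are weak, the rank-$K$ fit absorbs additional noise, and this conceals the signal.

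### 3.2 A Lower Bound for Every Covariance

**Theorem 2.** *Suppose A2 holds. For all $\Sigma_1,\Sigma_2$ and all $0\le K<p$,*
$$\Delta_K^*\ge c_\alpha(1-K/p)^2\,\mathcal R_K.$$

The $j$-th term of $\mathcal R_K$ comes from about $j$ weak rank-one components, spread over directions chosen according to the noise spectra. The remaining rank allowance is filled with strong components. The weak components have strength distributions that share about $\log j$ moments under the two hypotheses.

Moment matching goes back to Lepski et al. (1999) and Cai and Low (2011), and Thépaut and Verzelen (2021) apply it to singular values. Our pair of distributions is of the Chebyshev type used for support size estimation by Wu and Yang (2019).

### 3.3 Soft Rank Estimator and Its Property

The estimator rests on the following bound.

**Proposition 3.1.** *Suppose A1 holds. Let $\operatorname{Re}\lambda>0$ and $w=6\sqrt{\operatorname{tr}(\Sigma^2)}/\{n(\operatorname{Re}\lambda)^2\}<1$. For every $\Pi^0$, the ratio*
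$$F(\lambda)=\frac{\det(I_p+\lambda^{-2}Y_1^\top Y_2)}{\det(I_p+\lambda^{-2}\Pi^{0\top}\Pi^0)}$$
*satisfies $EF(\lambda)=1$ and $E|F(\lambda)-1|^2\le w/(1-w)$.*

*Remark.* The coefficient of $\lambda^{-2}$ in the numerator is $\operatorname{tr}(Y_1^\top Y_2)$, a split-sample form of the statistic $U_n$ of Cui et al. (2024). The proof uses the orthogonality of minors of a matrix with independent centered entries. This device is well known in random matrix theory (Feldheim et al., 2015; Bordenave et al., 2022). Han (2025, Section 7) discusses it, along with its combination with Jensen's formula by Mohanty and Rajaraman. The use of asymmetry to remove spectral bias appears in Chen et al. (2021) and Bao et al. (2026).

The information about the noise that we use is summarized in one assumption.

**A3.** We are given a number $M>0$ and, for $1\le j\le K+1$, deterministic orthogonal projections $P_j$ on $\mathbb R^q$ and $Q_j$ on $\mathbb R^p$. Each has a kernel of dimension at most $j-1$, and
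$$\frac{j\,\|Q_j\Sigma_1Q_j\|_F\,\|P_j\Sigma_2P_j\|_F}{n\log^2(2j)}\le M.$$

If the covariance factors are known, we project out their $j-1$ leading eigenvectors, and A3 holds with $M=\mathcal R_K$. If only an upper bound on $\operatorname{tr}(\Sigma^2)$ is known, we can use identity projections.

Let $\delta\in(0,1/16]$ be an absolute constant, fixed in Appendix A.4, and put
$$\rho^2=\frac{336M}{\delta^3\alpha},\qquad h_m=2^{-m}\rho.$$
Let $\phi(u)=\exp\{-u^2/(1-u^2)\}$ for $|u|<1$, and $\phi(u)=0$ otherwise. This function is smooth, and the inequality $e^{-v}\le1/(1+v)$ gives
$$\min(1,u^2)\le1-\phi(u)\le\mathbf 1\{u\ne0\}.\tag{3.1}$$
Our target is the *soft rank* at scale $h_m$,
$$N_m=\sum_{i=1}^p\big\{1-\phi\big(\sigma_i(\Pi^0)/h_m\big)\big\}.$$

Write $\phi(u)=\int_0^\infty\psi(\omega)\cos(\omega u)\,d\omega$, where $\psi$ is an even Schwartz function. Fix a smooth even function $\chi$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Split $\psi$ into the bands
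$$\psi_0=\chi\psi,\qquad \psi_r(\omega)=\{\chi(2^{-r}\omega)-\chi(2^{1-r}\omega)\}\psi(\omega)\quad(r\ge1),$$
and define the kernels
$$k_{r,\ell}(t)=\frac1{2\pi}\int_0^\infty\omega\,e^{(\ell+1)2^{-r}\omega}\,\psi_r(\omega)\cos(\omega t)\,d\omega.$$

Let $J$ be the smallest integer with $\delta4^J\ge K+1$. For $0\le\ell\le J$, set
$$j_\ell=\min\{K+1,\lceil\delta4^\ell\rceil\},\qquad\eta_\ell=(\ell+1)2^{-\ell}\rho,$$
$$D_\ell(\lambda)=\det\big(I_p+\lambda^{-2}Q_{j_\ell}Y_1^\top P_{j_\ell}Y_2Q_{j_\ell}\big).$$
For $0\le m\le J$, the estimator is
$$\hat N_m=\sum_{\ell=m}^J\int_{\mathbb R}k_{\ell-m,\ell}(t)\,\log\big|D_\ell(\eta_\ell+\mathrm ih_mt)\big|\,dt.\tag{3.2}$$
It depends on the data only through the eigenvalues of $J+1=O(\log(K+2))$ matrices of size $p\times p$.

**Theorem 3.** *Suppose A1 and A3 hold. For every $\Pi^0$, with probability at least $1-\alpha$,*
$$|\hat N_m-N_m|\le\frac{4^m}{16}\Big(1+\frac{N_m}{K+1}\Big)\qquad\text{for all }0\le m\le J.\tag{3.3}$$

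The bound holds at all scales simultaneously, with no loss for their number. Fourier smoothing of a count is also used by Carpentier and Verzelen (2019). Estimating successive corrections with different accuracy is in the spirit of multilevel Monte Carlo (Giles, 2008).

### 3.4 The Proposed Test and Its Property

Let $m_*=\lceil\log_4(K+1)\rceil$, which is at most $J$. We reject $H_0$ when
$$\max_{0\le m\le m_*}4^{-m}(\hat N_m-K)>\frac18.\tag{3.4}$$

**Theorem 4.** *Suppose A1 and A3 hold and $0\le K<p$. The test (3.4) separates at $2\rho^2=CM/\alpha$. Consequently, under A2, for all $\Sigma_1,\Sigma_2$ and all $K\le p/2$,*
$$c_\alpha\mathcal R_K\le\Delta_K^*\le C_\alpha\mathcal R_K.$$

Theorem 4 answers the question of the introduction. Along a sequence of Gaussian problems with known covariance and $K\le p/2$, the oracle scale is attainable if and only if
$$\max_{j\le K+1}\ \frac{j}{\log^2(2j)}\cdot\frac{s_j(\Sigma_1)}{\|\Sigma_1\|_F}\cdot\frac{s_j(\Sigma_2)}{\|\Sigma_2\|_F}=O(1).$$
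This always holds for bounded $K$. For diverging $K$ it is a decay condition on the two spectra jointly, so fast decay in one factor can compensate for a flat spectrum in the other.

### 3.5 The Plug-in Test

When the covariance is unknown, we construct the inputs of A3 from the first half of the sample. We then apply (3.4) at level $\alpha/2$ to the last $n'=\lceil n/2\rceil$ observations. There are two versions.

*Trace version.* With $n_0=\lfloor n/8\rfloor$, let
$$\hat S=\frac1{2n_0}\sum_{s=1}^{n_0}\Big[\operatorname{tr}\big\{(\mathcal X_{4s-3}-\mathcal X_{4s-2})^\top(\mathcal X_{4s-1}-\mathcal X_{4s})\big\}\Big]^2.$$
Use identity projections and $M=(\hat S^{1/2}/n')\max_{j\le K+1}j/\log^2(2j)$. Accept $H_0$ if $\hat S=0$.

*Spectral version.* Let $\hat\Sigma_1\otimes\hat\Sigma_2$ be the matrix normal maximum likelihood estimator computed from $(\mathcal X_{2s-1}-\mathcal X_{2s})/\sqrt2$, $s\le\lfloor n/4\rfloor$. Accept $H_0$ if it does not exist. Put $\bar\Sigma_a=\frac32\hat\Sigma_a$ for $a=1,2$. Let $Q_j$ and $P_j$ remove the $j-1$ leading eigenvectors of $\bar\Sigma_1$ and $\bar\Sigma_2$. Let $M$ be the value of $\mathcal R_K$ at $(\bar\Sigma_1,\bar\Sigma_2,n')$.

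**Theorem 5.** *Let $0\le K<p$.*

*(i) Suppose A1 holds, the fourth moments of the entries are at most $\beta$ for some $\beta\ge3$, and $n\ge C\beta^2/\alpha$. The trace version separates at*
$$C_\alpha\,\frac{K+1}{\log^2(K+2)}\cdot\frac{\sqrt{\operatorname{tr}(\Sigma^2)}}{n}.$$

*(ii) Suppose A2 holds, $\Sigma_1,\Sigma_2$ are positive definite, $p\ge2$ and $n\ge C_\alpha(q/p)\log^2q$. The spectral version separates at $C_\alpha\mathcal R_K$.*

The sample size in part (i) does not depend on the dimensions. For $K\le p/2$, its rate matches Theorem 2 whenever $K$ is bounded or both factors have bounded condition number. Part (ii) places no restriction on the condition numbers.

## 4 Examples

In this section A2 holds and $K\le p/2$. Implied constants depend on $\alpha$ and on the fixed parameters of each model.

**Model (a): short-range correlation.** Suppose the eigenvalues of both factors lie in a fixed compact subset of $(0,\infty)$. This includes white noise and the autoregressive covariances in the simulations of Cui et al. (2024). Then $s_j(\Sigma_1)s_j(\Sigma_2)\asymp\sqrt{pq}$ for $j\le K+1$, and
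$$\Delta_K^*\asymp\frac{\sqrt{pq}}n\cdot\frac{K+1}{\log^2(K+2)}.$$
The oracle scale is attainable only for bounded $K$. In the setting of Theorem 1, the minimum discrepancy test is therefore suboptimal by a factor of order at least $\log^2K$.

**Model (b): power-law spectra.** Let $\sigma_i(\Sigma_1)=i^{-a}$ and $\sigma_i(\Sigma_2)=i^{-b}$ with $a,b>1/2$. Then $j\,s_j(\Sigma_1)s_j(\Sigma_2)\asymp j^{2-a-b}$ for $j\le K+1$, so
$$\Delta_K^*\asymp\begin{cases}\dfrac1n,&a+b\ge2,\\[2mm]\dfrac{(K+1)^{2-a-b}}{n\log^2(K+2)},&a+b<2.\end{cases}$$
In both regimes $\operatorname{tr}(\Sigma^2)\asymp1$, so the oracle scale does not reveal this transition.

**Model (c): equicorrelation.** Let both factors have diagonal entries 1 and off-diagonal entries $1/2$. The term $j=1$ of $\mathcal R_K$ has order $pq/n$, and every other term is $O(j\sqrt{pq}/n)$. Hence $\Delta_K^*\asymp pq/n\asymp\sqrt{\operatorname{tr}(\Sigma^2)}/n$ for all $K\le p/2$. Testing rank $\lfloor p/2\rfloor$ then has the same rate as testing a zero mean.

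## 5 Conclusion

We have found the minimax separation for testing the rank of a Gaussian mean matrix, for every known Kronecker covariance and every $K\le p/2$. The result describes the cost of unknown singular vectors in terms of the two noise spectra. The test attaining it keeps its guarantee under two moments, and plug-in versions are available under the conditions of Theorem 5.

The constants in (3.4) are conservative, and we have not studied the test numerically. Our bounds do not match when $K/p\to1$. We also do not know whether $\mathcal R_K$ is attainable for unknown, ill-conditioned factors when $n$ is much smaller than $q/p$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

After multiplying by $\sqrt n$, we have $T_K=\Delta_K(\Pi+Z)$ with $\Pi=\sqrt n\,\Pi^0$ and $Z$ standard Gaussian. Let $d=(p-K)(q-K)$, and let $t_*$ be the critical value.

*Step 1: the critical value.* Take $\Pi=H\operatorname{diag}(I_K,0)$ and let $H\to\infty$ with $Z$ fixed. The leading $K$-dimensional singular subspaces of $\Pi+Z$ are within $O(1/H)$ of those of $\Pi$. If $\hat P,\hat Q$ project onto their complements, then $\hat P\Pi\hat Q=O(1/H)$. Hence $T_K=\|\hat P(\Pi+Z)\hat Q\|_F^2$ converges to the squared norm of the lower right $(q-K)\times(p-K)$ block of $Z$. It follows that $P(\chi_d^2>t_*)\le\alpha<1/2$, and Chebyshev's inequality gives
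$$t_*\ge d-2\sqrt{pq}.$$

*Step 2: pure noise.* Let $W=\Delta_K(Z)$. Since $\sqrt W$ is a 1-Lipschitz function of $Z$, the Gaussian Poincaré inequality gives $\operatorname{Var}W\le4EW\le4pq$. Also $E\|Z\|_2^2\le(\sqrt p+\sqrt q)^2+1\le5q$, so $EW\ge pq-5qK\ge3pq/8$. In particular, $P(W\ge pq/4)\to1$.

The singular values of $Z$ have the same law as those of a $p\times p$ upper bidiagonal matrix $R$ with independent entries $R_{ii}\sim\chi_{q-i+1}$ and $R_{i,i+1}\sim\chi_{p-i}$ (Dumitriu and Edelman, 2002). The vectors $y_i=(e_{2i}+e_{2i+1})/\sqrt2$, $i\le K$, are orthonormal. Using $E\chi_k\ge\sqrt{k-1}$ and $2i+1\le3p/8$, we obtain
$$E\|Ry_i\|_2^2\ge p+q-4i+1+\sqrt{(q-2i)(p-2i-1)}\ge p+q-4i+1+\tfrac58\sqrt{pq}.$$
The sum of the $K$ largest squared singular values of $R$ is at least $\sum_i\|Ry_i\|_2^2$. Therefore
$$EW\le d+K^2+K-\tfrac58K\sqrt{pq}\le d-\tfrac38K\sqrt{pq}.$$

*Step 3: the alternative.* Let $\Pi=\sqrt\varepsilon Z'$, where $Z'$ is an independent copy of $Z$ and $\varepsilon=K/(8\sqrt{pq})$. Then $T_K$ has the law of $(1+\varepsilon)W$. Its mean is at most $d-K\sqrt{pq}/4$ and its variance is at most $16pq$. By Step 1, the rejection probability averaged over $Z'$ is $O(K^{-2})$.

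On the other hand, $\Delta_K(\Pi)\ge\varepsilon pq/4=K\sqrt{pq}/32$ with probability tending to one. Some realization of $\Pi$ therefore has this separation and power $O(K^{-2})$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *For every integer $L\ge1$ and $t\in(0,1)$, there are probability measures $\mu_0$ on $[0,1]$ and $\mu_1$ on $[t,1]$ with the same first $L$ moments and with $\mu_0(\{0\})\ge1-L^2t$.*

*Proof.* Let $\mathcal C(y)$ be the Chebyshev polynomial of degree $L$ evaluated at $(1+t-2y)/(1-t)$. Choose $t=y_0<\dots<y_L=1$ with $\mathcal C(y_i)=(-1)^i$. By Lagrange interpolation, every polynomial $g$ of degree at most $L$ satisfies
$$g(0)=\sum_iw_ig(y_i),\qquad w_i=\prod_{k\ne i}\frac{y_k}{y_k-y_i}.$$
The sign of $w_i$ is $(-1)^i$. Taking $g=1$ and $g=\mathcal C$ gives $\sum w_i=1$ and $\sum|w_i|=\mathcal C(0)=\cosh(2Lz)$, where $\tanh z=\sqrt t$.

Let the first measure put mass 1 at 0 and mass $|w_i|$ at $y_i$ for odd $i$. Let the second put mass $w_i$ at $y_i$ for even $i$. Their moments agree up to order $L$, and each has total mass $\cosh^2(Lz)$. After normalization,
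$$\mu_0(\{0\})=1-\tanh^2(Lz)\ge1-L^2t.\qquad∎$$

Put $f=1-K/p$ and $\gamma=(1-2\alpha)/36$, and let $j$ attain the maximum in (2.3). The sample mean is sufficient. After orthogonal changes of basis, it equals $\Pi^0+\mathcal E$, where the entries $\mathcal E_{ik}\sim N(0,a_ib_k)$ are independent. Here $a_1\ge\dots\ge a_q$ are the eigenvalues of $\Sigma_2/n$, and $b_1\ge\dots\ge b_p$ are those of $\Sigma_1$. Since $\mathcal R_K>0$, both $a_j$ and $b_j$ are positive.

*Step 1: random directions.* Let $\tilde a_i=\min(a_i,a_j)\mathbf 1\{i\le q-K\}$ and $\tilde b_k=\min(b_k,b_j)\mathbf 1\{k\le p-K\}$. Each indicator retains an initial fraction at least $f$ of a nonincreasing sequence. Hence
$$\|\tilde a\|_2^2\ge f\max\{ja_j^2,\ s_j^2(\Sigma_2)/n^2\},\qquad\|\tilde b\|_2^2\ge f\max\{jb_j^2,\ s_j^2(\Sigma_1)\}.$$
In particular, $\tau:=\|\tilde a\|_2\|\tilde b\|_2\ge f\,s_j(\Sigma_1)s_j(\Sigma_2)/n$.

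Obtain random unit vectors $u,v$ by giving independent uniform signs to the coordinates of $\tilde a/\|\tilde a\|_2$ and $\tilde b/\|\tilde b\|_2$. For independent copies $u',v'$,
$$E(u^\top u')^2=\frac{\sum_i\tilde a_i^4}{\|\tilde a\|_2^4}\le\frac1{fj},\qquad E(v^\top v')^2\le\frac1{fj}.\tag{A.1}$$

*Step 2: one component.* For $x\in[0,1]$, let $g_x$ be the density of the law of $\sqrt{\gamma\tau x}\,uv^\top+\mathcal E$ with respect to that of $\mathcal E$. Coordinates with zero variance carry no signal and are omitted. Gaussian integration gives
$$E\,g_x(\mathcal E)g_{x'}(\mathcal E)=E\exp\big(\gamma\sqrt{xx'}\,\xi\zeta\big),\qquad
\xi=\|\tilde a\|_2\sum_i\frac{u_iu_i'}{a_i},\quad\zeta=\|\tilde b\|_2\sum_k\frac{v_kv_k'}{b_k}.$$
The variables $\xi,\zeta$ are independent weighted sums of independent signs. Their variances are at most 1, because $\tilde a_i\le a_i$ and $\tilde b_k\le b_k$. Their odd moments vanish, and their $2k$-th moments are at most $(2k-1)!!$. The expectation therefore equals $\sum_{k\ge0}c_k\gamma^{2k}(xx')^k$, where
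$$0\le c_k\le\frac{\{(2k-1)!!\}^2}{(2k)!}\le1.$$

Apply Lemma 1 with $L=\lceil\log_2(2j)\rceil\le3\log(2j)$ and $t=\gamma/L^2$. Then
$$E\Big\{\int g_x(\mathcal E)\,d(\mu_0-\mu_1)(x)\Big\}^2\le\sum_{k>L}\gamma^{2k}\le\tfrac43\gamma^{2L+2}.$$
The two one-component mixtures are thus within total variation distance $\gamma^{L+1}\le\gamma/j$.

*Step 3: the priors.* Let $\nu=\lceil\gamma fj\rceil\le j$ and $K'=\lfloor\nu/2\rfloor\le K$. Set
$$\Pi^0=S+H,\qquad S=\sum_{s=1}^\nu\sqrt{\gamma\tau x_s}\,u^{(s)}v^{(s)\top}=U\Lambda V^\top.$$
The columns $u^{(s)},v^{(s)}$ of $U,V$ are copies of $u,v$. The $x_s$ have law $\mu_0$ under the first prior and $\mu_1$ under the second, and all these variables are independent. The fixed matrix $H$ is supported on the block formed by the last $K$ rows and last $K$ columns. It has exactly $K-K'$ nonzero singular values, each equal to $\nu\sqrt\tau\ge\|S\|_2$. Consequently $\Delta_K(\Pi^0)=\Delta_{K'}(S)$.

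Change the laws of $x_1,\dots,x_\nu$ one at a time. At each change, the other components form an independent summand, and adding it cannot increase total variation. By Step 2, the two marginal laws of the data are within $\nu\gamma/j\le\gamma$.

*Step 4: the hypotheses.* Under the first prior, the expected number of nonzero $x_s$ is at most $\gamma\nu$. By Markov's inequality, $\Pi^0\in\Theta_K$ with probability at least $1-2\gamma$.

Now consider the second prior. Let $r_U$ and $r_V$ count the eigenvalues below $1/2$ of $U^\top U$ and $V^\top V$. By (A.1),
$$Er_U\le4E\|U^\top U-I\|_F^2\le\frac{4\nu(\nu-1)}{fj}\le4\gamma\nu,$$
and the same holds for $r_V$. So $r_U+r_V\le\nu/4$ with probability at least $1-32\gamma$.

The inequality $\|V^\top y\|_2\ge\|y\|_2/\sqrt2$ holds on a subspace of dimension $\nu-r_V$. The inequality $\|Uz\|_2\ge\|z\|_2/\sqrt2$ holds on a subspace of $\mathbb R^\nu$ of codimension $r_U$. Requiring $\Lambda V^\top y$ to lie in the latter shows that $\|Sy\|_2\ge\frac12\sqrt{\gamma\tau t}\,\|y\|_2$ on a subspace of dimension at least $\nu-r_U-r_V$. With probability at least $1-32\gamma$, we therefore have
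$$\Delta_K(\Pi^0)\ge\Big(\frac{3\nu}4-K'\Big)\frac{\gamma\tau t}4\ge\frac{\nu\gamma\tau t}{16}\ge\frac{\gamma^3f^2}{144}\mathcal R_K.$$

A test separating at the last quantity would reject with probability at most $\alpha+2\gamma$ under the first prior, and at least $1-\alpha-32\gamma$ under the second. Step 3 would then give $1-2\alpha\le35\gamma$, contradicting the choice of $\gamma$. ∎

### A.3 Proof of Proposition 3.1

The claim is trivial if $A=0$ or $B=0$, a case that can arise after projection. Otherwise, replace $(A,B)$ by $(cA,B/c)$ so that $\|\Sigma_1\|_F^2=\|\Sigma_2\|_F^2=\sqrt{\operatorname{tr}(\Sigma^2)}$.

Write $Y_a=\Pi^0+A\bar Z_aB$. The entries of $\bar Z_1,\bar Z_2$ are independent and centered, with variance at most $1/\lfloor n/2\rfloor\le3/n$. Define
$$S=\begin{pmatrix}0&\Pi^0\\-\Pi^{0\top}&0\end{pmatrix},\qquad
\tilde Z=\begin{pmatrix}0&\bar Z_2\\-\bar Z_1^\top&0\end{pmatrix},\qquad
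\Gamma=\begin{pmatrix}A&0\\0&B^\top\end{pmatrix}.$$
The Schur complement formula gives
$$F(\lambda)=\frac{\det(\lambda I+S+\Gamma\tilde Z\Gamma^\top)}{\det(\lambda I+S)}=\det(I+G\tilde Z),\qquad G=\Gamma^\top R\,\Gamma,\quad R=(\lambda I+S)^{-1}.$$
Since $S$ is real and skew-symmetric, $\|R\|_2\le1/\operatorname{Re}\lambda$. By the Cauchy–Schwarz inequality,
$$\|G\|_F^2=\operatorname{tr}(R\,\Gamma\Gamma^\top R^*\,\Gamma\Gamma^\top)\le\|R\|_2^2\,\|\Gamma\Gamma^\top\|_F^2\le\frac{2\sqrt{\operatorname{tr}(\Sigma^2)}}{(\operatorname{Re}\lambda)^2}.$$

Expansion in principal minors and the Cauchy–Binet formula yield
$$F(\lambda)-1=\sum_{k\ge1}\ \sum_{|\mathcal I|=|\mathcal J|=k}\det G_{\mathcal J,\mathcal I}\,\det\tilde Z_{\mathcal I,\mathcal J}.$$
Each minor of $\tilde Z$ of order $k$ is a signed sum of $k!$ products of distinct independent entries. Products over different sets of positions are orthogonal in $L^2$. Hence the minors are centered and mutually orthogonal, with second moments at most $k!(3/n)^k$.

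The sum of $|\det G_{\mathcal J,\mathcal I}|^2$ over sets of size $k$ is the $k$-th elementary symmetric function of the squared singular values of $G$. It is at most $\|G\|_F^{2k}/k!$. Thus $EF(\lambda)=1$ and
$$E|F(\lambda)-1|^2\le\sum_{k\ge1}\big(3\|G\|_F^2/n\big)^k\le\frac w{1-w}.\qquad∎$$

### A.4 Proof of Theorem 3

The constants $C$ in this proof depend only on the fixed functions $\phi$ and $\chi$, and not on $\delta$. Put $\phi_r(u)=\int_0^\infty\psi_r(\omega)\cos(\omega u)\,d\omega$, so that $\phi=\sum_{r\ge0}\phi_r$.

**Lemma 2.** *For all $r,\ell\ge0$ and all real $t,u$,*
$$\int_{\mathbb R}|\phi_r'|\le C8^{-r},\qquad|\phi_r(0)-\phi_r(u)|\le C8^{-r}\min(1,u^2),\tag{A.2}$$
$$|k_{r,\ell}(t)|\le\frac{C16^{-r}(\ell+1)^2e^\ell}{1+t^2}.\tag{A.3}$$
*Moreover, with $a=(\ell+1)2^{-r}$,*
$$\int_{\mathbb R}k_{r,\ell}(t)\log\Big|1+\frac{u^2}{(a+\mathrm it)^2}\Big|\,dt=\phi_r(0)-\phi_r(u).\tag{A.4}$$

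*Proof.* The function $\psi$ is Schwartz, and for $r\ge1$ the band $\psi_r$ is supported in $2^{r-2}\le|\omega|\le2^r$. Every Schwartz seminorm of $\psi_r$, and hence of $\phi_r$, therefore decays faster than any power of $2^{-r}$. Since $\phi_r$ is even, $\phi_r'(0)=0$, and (A.2) follows.

Let $g(\omega)=\omega e^{a\omega}\psi_r(\omega)$ for $\omega\ge0$. On its support, $e^{a\omega}\le e^{\ell+1}$. Also $a\le\ell+1$, so
$$\|g\|_{L^1}+|g'(0)|+\|g''\|_{L^1}\le C16^{-r}(\ell+1)^2e^\ell.$$
We obtain (A.3) by bounding the integral defining $k_{r,\ell}$ directly for $|t|\le1$, and by integrating by parts twice for $|t|>1$.

For $\operatorname{Re}\lambda>0$, we have the Laplace transform
$$\log(1+u^2/\lambda^2)=2\int_0^\infty e^{-\lambda\omega}\,\frac{1-\cos(u\omega)}\omega\,d\omega.$$
Taking real parts at $\lambda=a+\mathrm it$ shows that the logarithm in (A.4) is the cosine transform of $2e^{-a\omega}\{1-\cos(u\omega)\}/\omega$. If $G_i(t)=\int_0^\infty g_i(\omega)\cos(\omega t)\,d\omega$ with $g_i\in L^1\cap L^2$, then Plancherel's identity reads $\int_{\mathbb R}G_1G_2=\pi\int_0^\infty g_1g_2$. The left side of (A.4) therefore equals $\int_0^\infty\psi_r(\omega)\{1-\cos(u\omega)\}\,d\omega$, as claimed. ∎

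Let $\Pi_\ell=P_{j_\ell}\Pi^0Q_{j_\ell}$ and $F_\ell(\lambda)=D_\ell(\lambda)/\det(I_p+\lambda^{-2}\Pi_\ell^\top\Pi_\ell)$.

*Step 1: second moments.* Since $\delta4^J<4(K+1)$, we have
$$j_\ell-1\le\delta4^\ell,\qquad\delta4^{\ell-1}\le j_\ell\le4^\ell,\qquad\log^2(2j_\ell)\le2(\ell+1)^2.$$
Assumption A3 then gives
$$\frac{6\|Q_{j_\ell}\Sigma_1Q_{j_\ell}\|_F\|P_{j_\ell}\Sigma_2P_{j_\ell}\|_F}{n\eta_\ell^2}\le\frac{48M}{\delta\rho^2}=\frac{\delta^2\alpha}7=:\kappa.$$
The projected observations follow model (2.1) with mean $\Pi_\ell$ and factors $P_{j_\ell}A$ and $BQ_{j_\ell}$. By Proposition 3.1,
$$E|F_\ell(\lambda)-1|^2\le2\kappa\,\eta_\ell^2/(\operatorname{Re}\lambda)^2\qquad\text{for }\operatorname{Re}\lambda\ge\eta_\ell.\tag{A.5}$$

*Step 2: one event for all levels.* Let $\mathsf p_b(y)=b/\{\pi(b^2+y^2)\}$ be the Poisson kernel, and put $b_\ell=(\ell+1)\eta_\ell$. Consider the event on which, for all $\ell\le J$,
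$$\int\mathsf p_{b_\ell}(y)\,|F_\ell(\eta_\ell+\mathrm iy)-1|\,dy\le\delta(\ell+1)\qquad\text{and}\qquad|F_\ell(\eta_\ell+b_\ell)-1|\le\delta.$$
By (A.5) and the inequalities of Jensen and Markov, each of the two conditions at level $\ell$ fails with probability at most $2\kappa/\{\delta^2(\ell+1)^2\}$. The total failure probability is at most $7\kappa/\delta^2=\alpha$. We work on this event from now on.

The rational function $F_\ell$ has no poles in $\operatorname{Re}\lambda>0$ and tends to 1 at infinity. The Poisson–Jensen inequality, which allows $F_\ell$ to have zeros, gives
$$\int\mathsf p_{b_\ell}(y)\log|F_\ell(\eta_\ell+\mathrm iy)|\,dy\ge\log|F_\ell(\eta_\ell+b_\ell)|\ge-2\delta.$$
Since $|\log|z||=2\log^+|z|-\log|z|$ and $\log^+|z|\le|z-1|$, it follows that
$$\int\mathsf p_{b_\ell}(y)\,\big|\log|F_\ell(\eta_\ell+\mathrm iy)|\big|\,dy\le4\delta(\ell+1).\tag{A.6}$$

*Step 3: decomposition.* Fix $m\le J$ and define
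$$\Phi_r(\Pi)=\sum_{i=1}^p\big\{\phi_r(0)-\phi_r\big(\sigma_i(\Pi)/h_m\big)\big\},$$
so that $N_m=\sum_{r\ge0}\Phi_r(\Pi^0)$. Write $\ell=m+r$. Then $\eta_\ell/h_m=(\ell+1)2^{-r}$. By (A.4), the $\ell$-th summand of (3.2) equals $\Phi_r(\Pi_\ell)+\epsilon_r$, where
$$\epsilon_r=\int k_{r,\ell}(t)\log|F_\ell(\eta_\ell+\mathrm ih_mt)|\,dt.$$
Thus
$$\hat N_m-N_m=\sum_{r=0}^{J-m}\epsilon_r+\sum_{r=0}^{J-m}\{\Phi_r(\Pi_{m+r})-\Phi_r(\Pi^0)\}-\sum_{r>J-m}\Phi_r(\Pi^0).\tag{A.7}$$

*Step 4: the three errors.* For the first sum, note that $b_\ell/h_m=(\ell+1)^22^{-r}$. Hence
$$\mathsf p_{h_m}\le\max(b_\ell/h_m,\,h_m/b_\ell)\,\mathsf p_{b_\ell}\le2^r(\ell+1)^2\,\mathsf p_{b_\ell}.$$
Substituting $y=h_mt$ and using (A.3), (A.6) and $e<4$, we get
$$|\epsilon_r|\le C\delta\,8^{-r}(\ell+1)^5e^\ell\le C\delta\,8^{-r}4^\ell=C\delta\,2^{-r}4^m.$$

For the second sum, $\Pi^0-\Pi_\ell$ has rank at most $2(j_\ell-1)\le2\delta4^\ell$. By Weyl's inequalities, the numbers of singular values of $\Pi^0$ and $\Pi_\ell$ above any threshold differ by at most this amount. Moreover,
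$$\Phi_r(\Pi)=-\int_0^\infty\phi_r'(u)\,\#\{i:\sigma_i(\Pi)>h_mu\}\,du.$$
So (A.2) gives $|\Phi_r(\Pi_\ell)-\Phi_r(\Pi^0)|\le C\delta\,4^\ell8^{-r}=C\delta\,2^{-r}4^m$.

For the third sum, (A.2) and (3.1) give $|\Phi_r(\Pi^0)|\le C8^{-r}N_m$. Its absolute value is therefore at most $C4^{m-J}N_m\le C\delta\,4^mN_m/(K+1)$.

Combining these bounds in (A.7), we obtain
$$|\hat N_m-N_m|\le C_1\delta\,4^m\Big(1+\frac{N_m}{K+1}\Big),$$
with an absolute constant $C_1\ge1$ that does not depend on $\delta$. The choice $\delta=1/(16C_1)$ proves (3.3). ∎

### A.5 Proof of Theorem 4

Work on the event (3.3). For $m\le m_*$ we have $4^m<4(K+1)$. Since $N_m\le K+(N_m-K)_+$,
$$|\hat N_m-N_m|\le\tfrac184^m+\tfrac14(N_m-K)_+.$$
Under $H_0$, (3.1) gives $N_m\le K$ for all $m$, so the test accepts. If instead $N_m-K\ge4^m/2$ for some $m\le m_*$, then $\hat N_m-K\ge4^m/4$ and the test rejects.

Suppose $\Delta_K(\Pi^0)\ge2\rho^2$, and write $\sigma=\sigma_{K+1}(\Pi^0)$. Using (3.1), we find such an $m$ in each of three exhaustive cases.

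1. If $\sigma\ge h_0$, then $N_0\ge K+1$.
2. If $h_m\le\sigma<2h_m$ for some $1\le m\le m_*$, each of the first $K$ singular values contributes 1 to $N_m$. Each later one contributes at least $\sigma_i^2(\Pi^0)/(4h_m^2)$. Hence $N_m-K\ge\Delta_K(\Pi^0)/(4h_m^2)\ge4^m/2$.
3. If $\sigma<h_{m_*}$, then $N_{m_*}\ge\Delta_K(\Pi^0)/h_{m_*}^2\ge2\cdot4^{m_*}\ge K+4^{m_*}$.

This proves the first assertion. The second follows by taking $M=\mathcal R_K$ and applying Theorem 2. ∎

### A.6 Proof of Theorem 5

Condition on the observations used to construct the inputs. By Theorem 4, it suffices to show that, with probability at least $1-\alpha/2$, A3 holds with $n'$ in place of $n$ and $M$ is at most a constant times the stated rate.

(i) Write $\hat S=2n_0^{-1}\sum_s\xi_s^2$, where $\xi_s$ is half of the $s$-th trace. The $\xi_s$ are independent and have the form $z^\top\Omega z'$ with $\Omega=BB^\top\otimes A^\top A$. Here $z,z'$ are independent vectors with independent standardized entries, whose fourth moments are at most $(\beta+3)/2\le\beta$. Thus $E\xi_s^2=\|\Omega\|_F^2=\operatorname{tr}(\Sigma^2)$.

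For a fixed vector $y$, we have $E(y^\top z)^4\le\beta\|y\|_2^4$. Applying this twice, together with Minkowski's inequality, gives
$$E\xi_s^4\le\beta E\|\Omega z'\|_2^4\le\beta^2\|\Omega\|_F^4.$$
By Chebyshev's inequality, $\operatorname{tr}(\Sigma^2)\le\hat S\le3\operatorname{tr}(\Sigma^2)$ with probability at least $1-4\beta^2/n_0\ge1-\alpha/2$. On this event A3 holds. The claim follows because $\max_{j\le K+1}j/\log^2(2j)\le C(K+1)/\log^2(K+2)$.

(ii) We use Theorem 2.7 of Franks et al. (2021), which states the following. Let $1<p\le q$ and $t\ge1$, and take
$$n_1\ge C(q/p)\max\{\log q,\ t^2\log^2p\}$$
independent centered matrix normal observations with positive definite covariance factors. Normalize the true factors by $(\det\Sigma_1)^{1/p}=(\det\Sigma_2)^{1/q}$, and the estimated factors in the same way. Then, with probability at least $1-e^{-cpt^2}$ for an absolute $c>0$, the maximum likelihood estimator satisfies
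$$\big\|I-\Sigma_a^{1/2}\hat\Sigma_a^{-1}\Sigma_a^{1/2}\big\|_2\le Ct\sqrt{\frac{q}{n_1p}}\,\log p,\qquad a=1,2.$$

The normalization affects neither A3 nor $\mathcal R_K$. Take $n_1=\lfloor n/4\rfloor$, and choose $t$ depending only on $\alpha$ so that the failure probability is at most $\alpha/2$. For $C_\alpha$ large enough, the sample size condition holds and the error bound is at most $1/2$. Then $\Sigma_a\preceq\bar\Sigma_a\preceq3\Sigma_a$. Monotonicity of eigenvalues gives
$$\|P_j\Sigma_2P_j\|_F\le\|P_j\bar\Sigma_2P_j\|_F=s_j(\bar\Sigma_2)\le3s_j(\Sigma_2),$$
and likewise for $Q_j$ and $\Sigma_1$. Hence A3 holds and $M\le18\mathcal R_K$. ∎

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

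Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields* 182, 1163–1181.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. *Electronic Journal of Statistics* 9, 2675–2688.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47, 93–126.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. *Quantitative Economics* 10, 1787–1824.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38, 808–835.

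Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics* 49, 435–458.

Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. *Journal of Econometrics* 76, 223–250.

Cui, S., Li, D., Li, R. and Xue, L. (2024). Hypothesis testing for high-dimensional matrix-valued data. arXiv:2412.07987.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *Journal of Mathematical Physics* 43, 5830–5847.

Feldheim, O., Paquette, E. and Zeitouni, O. (2015). Regularization of non-normal matrices by Gaussian noise. *International Mathematics Research Notices*. arXiv:1404.3491.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

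Han, Y. (2025). Spectral radius concentration for inhomogeneous random matrices with independent entries. arXiv:2501.01079.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics* 6, 91–122.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Wang, Q. (2026). A unified complexity framework for quantum property testing. arXiv:2608.02600.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
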